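# Recovering edge exchangeable networks with power law weights from their simple graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction data are often stored as a simple graph, which shows who has interacted but not how often. In the edge exchangeable models studied here, the $i$th vertex has weight asymptotic to a multiple of $i^{-1/\alpha}$, $0<\alpha<1$, and $n$ interactions leave only $O(n^\alpha\log n)$ edges. We show that the erased counts can nevertheless be recovered. For pairwise interactions governed by a positive continuous kernel on equidistributed latent types, an explicit estimator based on one unlabeled graph has total error $o(n)$ and finds every count of polynomial size within a factor $1+o(1)$. It is not given $n$, $\alpha$, the kernel, or the threshold at which pairs were recorded. Both conclusions also hold for vertex components models with a known bound on the size of an interaction, observed through their co-occurrence graph. When the pairwise affinities form an exchangeable array bounded away from zero and infinity, recovery is possible if and only if the array has no pair-level noise. For the binary Hollywood model with threshold one and $n$ known, the optimal error has order $n^{1-\alpha/2}+n^\alpha\log n$, the parameter $\alpha$ is estimable at the complete-data rate, and recovery fails when $\alpha\le0$.

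## 1. Introduction

Edge exchangeable models describe a sequence of interactions, but the analyst is often handed only a simple graph. An actor network shows who has worked with whom. It does not show how often, in which casts, or how many films were made.

Crane and Dempsey (2016), who introduced these models (see also Cai et al., 2016), warn against this reduction. It breaks edge exchangeability, leaves them with an intractable likelihood, and makes their test for sparsity degenerate. Their simulations suggested that the degree exponent $1+\alpha$ of their Hollywood model might survive. It does not: for weights with the same decay, Janson (2018) found exponent $2$ for every $\alpha$.

The loss appears severe. A fixed set of heavy vertices accounts for nearly all interactions, and in the simple graph that set is a clique. This raises a basic question.

> *Can an edge exchangeable network be recovered from its simple graph alone?*

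We answer yes for two nonparametric classes with power law weights (Theorems 4.1 and 4.2). In the binary Hollywood model with $0<\alpha<1$, the answer has a closed form. Let $v$ be the number of vertices, $d_i$ the degrees, and $h$ the largest integer such that at least $h$ vertices have degree at least $h$. Then the number of interactions between two heavy vertices $i,j$, and the total number of interactions, are asymptotic to

$$\left(\frac{d_id_j}{\Gamma(1-\alpha)h^2}\right)^{1/\alpha}\qquad\text{and}\qquad \frac12\left(\frac{v^2}{\Gamma(1-\alpha)h^2}\right)^{1/\alpha}.\tag{1}$$

The graph also determines $\alpha$ accurately enough to be substituted in (1).

With an unknown kernel, degrees no longer suffice. We match each heavy vertex to a lighter one of nearly the same type by comparing neighborhoods. Repeating this a bounded number of times leads to a part of the graph where repeated edges are rare, and there the kernel can be measured.

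Theorem 4.3 identifies the only obstruction for bounded exchangeable affinities, and Theorem 5.1 gives the optimal rate in the binary Hollywood model. Section 6 defines the estimators, Section 7 discusses earlier work, and Section 8 contains the proofs.

## 2. Projected interaction data

Let $f$ be a probability distribution on finite tuples of positive integers, and let the interactions $X_1,X_2,\ldots$ be i.i.d. from $f$. Every blip-free edge exchangeable network arises in this way from a possibly random $f$ (Crane and Dempsey, 2016, Theorem 4.2). Write $Y_n(s)=\#\{m\le n:X_m=s\}$.

**Definition 2.1** (Projection). *For an integer threshold $q\ge1$, the graph $G_n$ joins distinct $i$ and $j$ when at least $q$ of $X_1,\ldots,X_n$ contain both. Isolated vertices are removed.*

We write $N(i)$ for the neighborhood of $i$ and $N(A)=\bigcup_{i\in A}N(i)$. As above, $d_i=|N(i)|$, $v$ is the number of vertices, and $h$ is the Hirsch (2005) index of the degrees. The *core* is $\{i:d_i\ge h\}$.

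An *estimator* sees only $G_n$, with the vertex labels replaced by independent uniform names, which serve to break ties. It assigns a number $\hat Y(s)$ to each tuple of observed vertices, and zero to other tuples. Except in Section 5, it is not given $n$.

**Definition 2.2** (Recovery). *An estimator recovers the network if*

$$\sum_s|\hat Y(s)-Y_n(s)|=o(n)\quad\text{almost surely.}\tag{2}$$

Since $\sum_s|Y_n(s)/n-f_s|\to0$ almost surely, recovery yields consistent estimates of both $n$ and $f$.

### 2.1. Models

Weights $W_1\ge W_2\ge\cdots>0$ have *index* $\alpha\in(0,1)$ if, for some $c_0\in(0,\infty)$,

$$\#\{i:W_i\ge x\}\sim c_0x^{-\alpha}\quad\text{as }x\downarrow0.\tag{3}$$

This is the $\alpha$-diversity condition of Crane and Dempsey (2016, Section 5.3). Poisson–Dirichlet$(\alpha,\theta)$ weights satisfy it almost surely (Pitman, 2006, Chapter 3).

**Definition 2.3** (Affinity model). *Let $W$ have index $\alpha$. Let $z_1,z_2,\ldots$ be points of a compact metric space $S$ whose empirical distributions converge weakly to a measure $\pi_0$ of full support. Let $\kappa_0:S^2\to(0,\infty)$ be continuous and symmetric. With $Z$ a normalizing constant, the affinity model is*

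$$f_{(i,j)}=W_iW_j\kappa_0(z_i,z_j)/Z.\tag{4}$$

This class includes degree-corrected block, mixed membership and latent space models with positive affinities.

**Definition 2.4** (Vertex components model). *Let $W$ have index $\alpha$ and sum $1$, and let $\nu$ be a distribution on $\{2,\ldots,r\}$. The vertex components model is $f_{(s_1,\ldots,s_k)}=\nu_k\prod_{l}W_{s_l}$.*

Interactions of size one are excluded because they leave no trace in $G_n$.

**Definition 2.5** (Exchangeable affinities). *Fix $\alpha\in(0,1)$, and let $W$ be random with index $\alpha$ almost surely. Let $(A_{ij})_{i\ne j}$ be a symmetric, jointly exchangeable array, independent of $W$, with values in a compact subset of $(0,\infty)$. Put $f_{(i,j)}=W_iW_jA_{ij}/Z$ for $i\ne j$, with no loops.*

By the theorem of Aldous (1981) and Hoover (1979), we may write

$$A_{ij}=H(\xi,z_i,z_j,\zeta_{\{i,j\}}),\tag{5}$$

where the arguments are independent uniform variables and $H$ is measurable and symmetric in its middle arguments. We call $A$ *noiseless* if $H$ can be chosen not to depend on its last argument.

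## 3. Properties of the projected graph

**Proposition 3.1.** *Consider an affinity model with any $q$, or a vertex components model with $q=1$. Almost surely, $G_n$ has $O(n^\alpha\log n)$ edges, $h/n^{\alpha/2}$ has a positive finite limit, and for every $\varepsilon>0$,*

$$\#\{i:d_i\ge d\}\sim h^2/d\quad\text{uniformly for }n^\varepsilon\le d\le n^{\alpha-\varepsilon}.$$

The projection thus erases almost every interaction. In this range, the shape of its degree distribution does not depend on $\alpha$, $\kappa_0$, $\nu$ or $q$. For rank one graphs, the edge count and the exponent go back to Janson (2018, Section 9).

## 4. Recovery of edge exchangeable networks

**Theorem 4.1.** *The estimator of Section 6.1 recovers the network for every affinity model and every threshold $q$. Moreover, almost surely, for every $\varepsilon>0$,*

$$\max_{s:\,Y_n(s)\ge n^\varepsilon}\left|\frac{\hat Y(s)}{Y_n(s)}-1\right|\longrightarrow0.\tag{6}$$

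*The accompanying estimates almost surely satisfy $\hat q=q$ for large $n$ and $\hat\alpha=\alpha+o(1/\log n)$.*

One estimator serves the whole class. It needs no modulus of continuity for the kernel and no rate of convergence in (3).

**Theorem 4.2.** *Let $q=1$ and let the bound $r$ be known. For every vertex components model of Definition 2.4, the estimator of Section 6.2 satisfies (2) and (6). Almost surely, $\hat n/n\to1$, $\hat\nu\to\nu$ and $\hat\alpha=\alpha+o(1/\log n)$.*

In this model, then, the co-star graph determines the number of films, the distribution of cast sizes, and the casts of all but a vanishing fraction of the films.

It also restores the test for sparsity. With $\mu=\sum_kk\nu_k$, the underlying network is sparse in the sense of Crane and Dempsey if $\mu\alpha>1$, and is not sparse if $\mu\alpha<1$. Comparing $\hat\mu\hat\alpha$ with $1$ is eventually correct in both cases.

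The next theorem dispenses with continuity.

**Theorem 4.3.** *Fix $q$ and a law for $(W,A)$ as in Definition 2.5. Some estimator, which may depend on this law, recovers the network if and only if $A$ is noiseless.*

## 5. Optimal recovery in the Hollywood model

The binary Hollywood model has $f_{(i,j)}=W_iW_j$. For $0\le\alpha<1$ and $\theta>-\alpha$, the weights are Poisson–Dirichlet$(\alpha,\theta)$. For $\alpha<0$ and $\theta=-k\alpha$, they are symmetric Dirichlet with parameter $-\alpha$ on $k\ge2$ vertices. In this section $q=1$ and $n$ is known.

Let $a,b$ be the two vertices of largest degree, and define $\tilde\alpha$ by

$$d_a^{1/\tilde\alpha}+d_b^{1/\tilde\alpha}=|N(a)\cup N(b)|^{1/\tilde\alpha}.\tag{7}$$

Put $\tilde W_i=(d_i/v)^{1/\tilde\alpha}$ and $\tilde Y(i,j)=n\tilde W_i\tilde W_j$. Let

$$r_n=\begin{cases}n^{1-\alpha/2}+n^\alpha\log n,&0<\alpha<1,\\ n,&\alpha\le0.\end{cases}$$

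**Theorem 5.1.** *In the binary Hollywood model with $q=1$, the following hold.*

1. *If $0<\alpha<1$, then $\tilde\alpha-\alpha=O_P(n^{-\alpha/2})$ and $\sum_s|\tilde Y(s)-Y_n(s)|=O_P(r_n)$.*
2. *For all the parameter values above, every estimator, even one given $n$, $\alpha$ and $\theta$, satisfies*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\operatorname{pr}\Big(\sum_s|\hat Y(s)-Y_n(s)|\le\delta r_n\Big)=0.$$

The maximum likelihood estimator of $\alpha$ from all $n$ interactions also converges at rate $n^{-\alpha/2}$ (Franssen and van der Vaart, 2022; Koriyama et al., 2022). Equation (7) attains this rate from three counts in the simple graph.

The rate $r_n$ changes form at $\alpha=2/3$. For $0<\alpha<2/3$, it reflects uncertainty about the largest weights. For $\alpha\ge2/3$, it reflects pairs that have met only a few times.

## 6. Inference from the simple graph

If a quantity below is undefined, the values of $\hat Y$ that depend on it are set to zero.

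### 6.1. Affinity models

**The ratio $\sigma=q/\alpha$.** Let $e(d)$ count the edges whose endpoints both have degree at most $d$. Let $d'=h/\log h$, and let $d''$ be the least integer $d\ge\sqrt h$ with $e(d)\ge h$. Put

$$\hat\sigma=1+\frac{\log\{e(d')/e(d'')\}}{2\log(d'/d'')}.\tag{8}$$

**Comparing vertices.** For $d_a>d_b$, define

$$R(a,b)=R(b,a)=|N(b)\setminus N(a)|\;d_a^{\hat\sigma-1}d_b^{-\hat\sigma}.\tag{9}$$

This score will be smallest for vertices of like type. Put $\tau=1+1/(5\hat\sigma)$, and for $k\in\mathbb Z$ define the *rungs*

$$C_k=\{j:\ell_k\le d_j<2\ell_k\},\qquad \ell_k=(h/\log h)^{\tau^k}.$$

**Threshold and weights.** Let $\hat\beta=\min\{R(a,b):a\in C_1,\ b\in C_0\}$. Let $\hat q$ be the least $k\ge1$ with $\binom{2k-1}{k}\ge(\hat\sigma-1)\hat\beta$. Put

$$\hat\alpha=\frac{\hat q}{\hat\sigma},\qquad\hat\gamma=\frac{\Gamma(\hat q-\hat\alpha)}{\Gamma(\hat q)},\qquad\hat w_i=\left(\frac{d_i}{h\sqrt{\hat\gamma}}\right)^{1/\hat\alpha}.\tag{10}$$

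**The walk.** Given a vertex $i$, choose $k$ with $\ell_{k+1}\le d_i<\ell_{k+2}$. Starting from $i$, visit $C_k$ and then the successive rungs toward $C_0$. At each step, move to the vertex of the next rung with the least score against the current vertex. At the last step, retain the $\lceil|C_0|/\log h\rceil$ vertices of $C_0$ with the least scores, and call this set $T_i$.

**The counts.** Let $e(T,T')$ be the number of adjacent ordered pairs in $T\times T'$. Put

$$\hat\kappa(T,T')=\left(\frac{\hat q!\;e(T,T')}{\sum_{a\in T}\hat w_a^{\hat q}\sum_{b\in T'}\hat w_b^{\hat q}}\right)^{1/\hat q},\qquad \hat Y(i,j)=\tfrac12\hat w_i\hat w_j\{\hat\kappa(T_i,T_j)\wedge\log h\}.\tag{11}$$

### 6.2. Vertex components models

Put $\hat\alpha=1/\hat\sigma$ and $y_A=(|N(A)|/v)^{1/\hat\alpha}$. For $\nu$ on $\{2,\ldots,r\}$ with generating function $\psi$, write

$$\mu=\psi'(1),\qquad\mu_2=\psi''(1),\qquad g_\nu(x)=1-\psi'(1-x)/\mu.$$

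The polynomial $g_\nu$ is a concave increasing bijection of $[0,1]$, and it determines $\nu$. Let $\hat\nu$ minimize

$$Q_n(\nu')=\max_{i\ne j\text{ in the core}}\left|g_{\nu'}^{-1}(y_{\{i,j\}})-g_{\nu'}^{-1}(y_{\{i\}})-g_{\nu'}^{-1}(y_{\{j\}})\right|.$$

With $\hat\mu,\hat\mu_2$ computed from $\hat\nu$, put $\hat W_i=g_{\hat\nu}^{-1}(y_{\{i\}})$ and

$$\hat n=\frac{\hat\mu_2}{\hat\mu^2}\left(\frac{v^2}{\Gamma(1-\hat\alpha)h^2}\right)^{1/\hat\alpha},\qquad\hat Y(s_1,\ldots,s_k)=\hat n\,\hat\nu_k\prod_l\hat W_{s_l}.\tag{12}$$

## 7. Discussion of related approaches

**7.1. Projected rank one models.** The closest work is Janson (2018), who describes the sizes, degrees and limits of projected edge exchangeable graphs. Avena et al. (2022) obtain the degree exponent $2$ in a related model with i.i.d. weights of infinite mean. These papers describe the graph given the model, whereas we solve the inverse problem. Caron and Fox (2017) impute latent multiplicities by simulation in a different asymptotic regime.

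Equation (7) rests on the relation $|N(A)|\approx v(\sum_{i\in A}W_i)^\alpha$. This is an instance of the occupancy asymptotics of Karlin (1967), which also underlie the random sup-measures of Durieu and Wang (2018).

**7.2. Graphon estimation.** Gao et al. (2015) and Borgs et al. (2015) estimate connection probabilities and the graphons that generate them. In our setting, the pairs that carry almost all interactions are connected with probability tending to one, and we must estimate the intensities behind those saturated probabilities.

Comparing neighborhoods to find similar vertices is a known device (Zhang et al., 2017). So is using similar rows to fill in systematically missing entries of a matrix (Agarwal et al., 2023). The new ingredients here are the score (9), which estimates a function of a Rényi divergence between vertices of very different weights, and its iteration across scales.

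**7.3. Hypergraph reconstruction.** Wang and Kleinberg (2024), Bresler et al. (2024) and Morgan and Guo (2026) reconstruct hyperedges from the cliques of a projection. In Theorem 4.2, nearly all interactions lie in one clique, and they are recovered from the vertices outside it.

**7.4. Limitations.** Our results are asymptotic, and we make no claim about performance in small samples. We do not treat kernels with zeros, slowly varying corrections to (3), or latent types combined with interactions of size three or more. The optimal rate is established only in the setting of Section 5.

## 8. Proofs of the main theorems

### 8.1. Preliminaries

We treat three settings together:

- **(A)** an affinity model;
- **(B)** noiseless exchangeable affinities, given $\xi$ and $W$, so that (4) holds for $i\ne j$ with a measurable $\kappa_0$ and types i.i.d. from the uniform law $\pi_0$;
- **(C)** a vertex components model with $q=1$, where $S$ is a single point.

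Through Section 8.6, limits hold almost surely unless stated otherwise, and constants may depend on $f$ and $q$. Write

$$\Lambda(du)=\alpha u^{-1-\alpha}du,\qquad F(u)=\operatorname{pr}\{\mathrm{Poisson}(u)\ge q\},\qquad\gamma=\int F\,d\Lambda=\frac{\Gamma(q-\alpha)}{\Gamma(q)}.$$

The last equality holds because $F$ is the Gamma$(q)$ distribution function.

**Lemma 8.1.** *Let $g:S^3\to\mathbb R^m$ be continuous, or in setting (B) bounded and measurable. Let $\varphi$ range over a locally equicontinuous family with $|\varphi(u,x)|\le C(u\wedge1)$. For each $K$, as $t\to\infty$,*

$$t^{-\alpha}\sum_j\varphi\big(tW_j,g(z_a,z_b,z_j)\big)=c_0\iint\varphi\big(u,g(z_a,z_b,y)\big)\Lambda(du)\pi_0(dy)+o(1),\tag{13}$$

*uniformly in $\varphi$ and in $a,b\le t^K$. The same holds with $u$ restricted to a fixed interval.*

*Proof.* By (3), the ranges $u<\delta$ and $u>1/\delta$ contribute $O(\delta^{1-\alpha}+\delta^\alpha)$ to both sides. The Arzelà–Ascoli theorem then reduces the claim to one Lipschitz function $\varphi$ with compact support.

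In (A) and (C), the measures $t^{-\alpha}\sum_j\delta_{(tW_j,z_j)}$ converge vaguely to $c_0\Lambda\otimes\pi_0$. Compactness of $S^2$ gives uniformity in $a,b$.

In (B), condition on $z_a,z_b$. The other nonzero terms are $O(t^\alpha)$ independent bounded variables, and their expected sum is covered by case (C). Hoeffding's inequality and the Borel–Cantelli lemma give (13) along integer $t$. The Lipschitz property extends it to real $t$.

Restriction to an interval follows by approximation from above and below, since $\Lambda$ has a density. ∎

**Normalization.** Let $p_{ij}$ be the probability that an interaction contains both $i$ and $j$, for $i\ne j$. In (A) and (B), put $k(z)=\int\kappa_0(z,y)^\alpha\pi_0(dy)$, $\bar k=\int k\,d\pi_0$ and $\omega=(k/\sqrt{\bar k})^{1/\alpha}$. Define

$$U_i=\sqrt{2/Z}\,W_i\omega(z_i),\qquad\kappa(z,y)=\frac{\kappa_0(z,y)}{\omega(z)\omega(y)},\qquad d\pi=\frac{k}{\bar k}\,d\pi_0.$$

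Then

$$p_{ij}=U_iU_j\kappa(z_i,z_j),\qquad\int\kappa(z,y)^\alpha\pi(dy)=1\quad\text{for all }z.\tag{14}$$

Appending $\omega(z_j)$ to $g$ and changing variables shows that Lemma 8.1 holds for $(U,\pi)$, with some constant $c>0$ in place of $c_0$.

In (C), let $W_A=\sum_{i\in A}W_i$. For $j\notin A$, the probability that an interaction contains $j$ and meets $A$ is

$$\int_0^{W_A}\!\!\int_0^{W_j}\psi''(1-x-x')\,dx'\,dx=\mu g_\nu(W_A)W_j\{1+O(W_j)\},\tag{15}$$

uniformly in $A$, since $g_\nu(x)\ge x$. Put $U_i=\mu g_\nu(W_i)/\sqrt{\mu_2}$ and $\kappa=1$. Then $U_i\sim\sqrt{\mu_2}\,W_i$, so $c=c_0\mu_2^{\alpha/2}$. The first identity in (14) now holds up to a factor $1+O(W_i\wedge W_j)$. This factor does not affect the asymptotic sums below, because it is uniformly close to $1$ after finitely many indices $j$ are removed.

In all three settings, define

$$w_i=\sqrt n\,U_i,\qquad h_n=\sqrt\gamma\,c\,n^{\alpha/2},\qquad D_i=\gamma c(nU_i)^\alpha=\sqrt\gamma\,h_nw_i^\alpha.$$

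The *Poisson mean* of a count is its expectation, given $f$, when $n$ is replaced by a Poisson$(n)$ variable.

**Lemma 8.2.** *Let $V$ be a degree, the number of edges inside a fixed set, or $Y_n(s)$. In (A) and (B), also allow $|N(b)\setminus N(a)|$ and $e(T,T')$. In (C), also allow $v$ and $|N(A)|$. If $m$ is the Poisson mean of $V$, then for $x>0$,*

$$\operatorname{pr}(|V-m|\ge x+C\mid f)\le C\sqrt n\,\exp\{-x^2/(C(m+x))\}.\tag{16}$$

*Proof.* The count $Y_n(s)$ is binomial. In the Poisson versions of (A) and (B), edges are independent, so each other count is a sum of independent variables in $[0,2]$. Apply Bernstein's inequality. Conditioning on exactly $n$ interactions costs a factor $O(\sqrt n)$.

In (C), $V$ counts the items covered by $n$ independent sets of size at most $r^2$. Deleting one set lowers $V$ by at most $r^2$, and these decrements sum to at most $V$. Thus $V'=V/r^2$ is self-bounding, and the inequality of Boucheron et al. (2000) gives

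$$\operatorname{pr}(|V'-EV'|\ge x)\le2\exp\{-x^2/(2EV'+2x/3)\}.$$

Finally, $1-(1-p)^n=(1-e^{-np})\{1+O(1/n)\}$ uniformly in $p$, so $EV=m+O(1)$. ∎

For $K$ large, $n\sum_{i>n^K}U_i=O(n^{-2})$. Hence eventually only vertices $i\le n^K$ occur. By (16), any family of polynomially many such counts, specified in terms of $f$ and $n$, satisfies

$$V=m+o(m\vee n^\delta)\quad\text{uniformly, for each }\delta>0.\tag{17}$$

### 8.2. Proof of Proposition 3.1, and estimation of $\sigma$

The arguments here apply in all three settings. The Poisson mean of $d_i$ is $\sum_{j\ne i}F(np_{ij})$, which is at most $C\min(nU_i,D_i)$. By Lemma 8.1 with $t=nU_i$, and by (14), it is asymptotic to $D_i$ uniformly over $D_i\ge n^{\varepsilon/2}$. So (17) gives

$$d_i=D_i+o(D_i\vee n^\varepsilon)\quad\text{uniformly in }i.\tag{18}$$

Since $\#\{i:U_i\ge x\}\sim cx^{-\alpha}$, we have $\#\{i:D_i\ge d\}\sim h_n^2/d$ for $d=o(n^\alpha)$. With (18), this proves $h\sim h_n$ and the degree law. Summing the bound on the mean degrees gives $O(n^\alpha\log n)$, and (17) transfers this to the number of edges. ∎

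**Lemma 8.3.** *In all three settings, $\hat\sigma=\sigma+o(1/\log n)$.*

*Proof.* Let $L=\{i:w_i\le x\}$ with $x\to0$. The Poisson mean of the number of edges inside $L$ is asymptotic to

$$\frac1{2\,q!}\sum_{i\ne j\in L}\{w_iw_j\kappa(z_i,z_j)\}^q\sim\frac{c^2n^\alpha x^{2q-2\alpha}}{2\,q!}\left(\frac\alpha{q-\alpha}\right)^2\iint\kappa^q\,d\pi\,d\pi.$$

Here we apply Lemma 8.1 with $t=\sqrt n/x$, first to the sum over $j$ and then to the sum over $i$. Indices $i>t^K$ contribute negligibly for large $K$.

For each fixed $\eta>0$, (18) places $\{i:d_i\le d\}$ between the sets $\{i:D_i\le(1\pm\eta)d\}$ whenever $d\ge\sqrt h$. Hence there is a constant $B>0$ such that

$$e(d)=m(d)+o\big(m(d)\vee\sqrt h\big),\qquad m(d)=Bh^2(d/h)^{2\sigma-2},$$

uniformly for $\sqrt h\le d\le d'$.

For small $\delta>0$ we have $m(h^{1-\delta})/h\to\infty$, so $d''\le h^{1-\delta}$. Since $e(d'')\ge h$, we have $e(d'')\sim m(d'')$, and likewise $e(d')\sim m(d')$. The numerator in (8) is therefore $(2\sigma-2)\log(d'/d'')+o(1)$, while $\log(d'/d'')$ has order $\log n$. ∎

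### 8.3. Matching types across scales

In this section we work in (A) or (B). Define

$$\varrho(z,z')=\|\kappa(z,\cdot)-\kappa(z',\cdot)\|_{L^2(\pi)},\qquad\Delta(z,z')=\int\kappa(z',y)^q\kappa(z,y)^{\alpha-q}\pi(dy).$$

By (14), $P_z=\kappa(z,\cdot)^\alpha\pi$ is a probability measure, and $\Delta(z,z')=\int(dP_{z'}/dP_z)^\sigma dP_z$. The density has mean $1$ and takes values in a fixed compact interval of $(0,\infty)$. On that interval, the second derivative of $x^\sigma$ lies between positive constants. Taylor's theorem at $1$ gives

$$C^{-1}\varrho(z,z')^2\le\Delta(z,z')-1\le C\varrho(z,z')^2.\tag{19}$$

**Lemma 8.4.** *Fix $\varepsilon>0$. Uniformly over $a,b$ with $d_b\ge n^\varepsilon$ and $d_b^{1+1/(10\sigma)}\le d_a\le d_b^{1+1/(2\sigma)}$,*

$$R(a,b)=\beta\Delta(z_a,z_b)+o(1),\qquad\text{where}\quad(\sigma-1)\beta=\binom{2q-1-\alpha}{q}.$$

*Proof.* Put $x=U_b/U_a$, which tends to zero uniformly by (18). Up to $O(1)$, the Poisson mean of $|N(b)\setminus N(a)|$ is $\sum_{j\ne a,b}F(np_{bj})\{1-F(np_{aj})\}$.

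Apply Lemma 8.1 with $t=nU_a$ to the functions

$$x^{-q}F\big(xu\kappa(z_b,y)\big)\big\{1-F\big(u\kappa(z_a,y)\big)\big\},\qquad0<x\le1.$$

They extend continuously to $x=0$ and are bounded by $C(u\wedge1)$. The mean is thus asymptotic to

$$\beta D_ax^q\Delta(z_a,z_b),\qquad\beta=\frac1{\gamma\,q!}\int u^q\{1-F(u)\}\Lambda(du)=\frac{\alpha\,\Gamma(2q-\alpha)}{(q-\alpha)\,q!\,\Gamma(q-\alpha)}.$$

Now $D_ax^q=D_b^\sigma D_a^{1-\sigma}\ge C^{-1}D_b^{1/2}$, so (17) makes the count asymptotic to its mean. Equation (18) and Lemma 8.3 complete the proof. ∎

Suppose $n^\delta\le\ell_k\le n^{\alpha-\delta}$. By (18) and Lemma 8.1, $|C_k|\sim h^2/(2\ell_k)$, and

$$\text{the average of }g(z_a,z_b,z_j)\text{ over }j\in C_k\ \text{ is }\ \int g(z_a,z_b,y)\,\pi(dy)+o(1),\tag{20}$$

uniformly over observed vertices $a,b$. The limit in (13) is a product measure, so (20) also holds for the average weighted by $w_j^q$.

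Call $S_0\subseteq S$ *well populated* if $\inf_{z\in S_0}\pi\{y:\varrho(z,y)<\eta\}>0$ for every $\eta>0$. In (A), the whole space is well populated, by compactness and full support. In (B), each singleton $\{z_i\}$ is almost surely well populated, because a probability measure on the separable space $L^2(\pi)$ is carried by its support.

In either setting, (20) shows that both $C_0$ and $C_1$ contain types $\varrho$-converging to $z_1$. Lemma 8.4 and (19) then give $\hat\beta\to\beta$. Also,

$$\binom{2q-2}{q}<\binom{2q-1-\alpha}{q}<\binom{2q-1}{q},$$

and for $q\ge2$ the left side is at least $\binom{2q-3}{q-1}$. Hence $\hat q=q$ eventually, and $\hat\alpha=\alpha+o(1/\log n)$. It follows that

$$\hat w_i\sim\{d_i/(\sqrt\gamma\,h_n)\}^{1/\alpha}\ \text{ for }d_i\ge1,\qquad\hat w_i\sim w_i\ \text{ for }d_i\ge n^\varepsilon,\tag{21}$$

both uniformly.

**Lemma 8.5.** *Let $S_0$ be well populated and fix $\varepsilon>0$. Uniformly over $i$ with $d_i\ge n^\varepsilon$ and $z_i\in S_0$, every vertex $a$ on the walk from $i$, and every $a\in T_i$, satisfies $\varrho(z_i,z_a)\to0$.*

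*Proof.* We have $n^\varepsilon\le d_i\le Cn^\alpha$, and $\tau$ converges to a number greater than $1$. So the walk has a bounded number of steps, and all its rungs satisfy (20) for some fixed $\delta>0$. Since $\tau^2\le1+11/(25\hat\sigma)$, Lemma 8.4 covers every comparison made.

Suppose the current vertex $a$ has $\varrho(z_i,z_a)=o(1)$, as it does at the start. Fix $\eta>0$. By (20), applied to a continuous minorant of the indicator of $\varrho(z_i,\cdot)<\eta$, the fraction of the next rung within distance $\eta$ of $z_i$ is bounded below.

By (19), these vertices have scores at most $\beta(1+C\eta^2)+o(1)$. The lowest-scoring fraction $1/\log h$ of the rung therefore obeys the same bound. By (19) again, all its members lie within $C'\eta+o(1)$ of $z_a$. This argument applies whichever of the two compared vertices has the larger degree. As $\eta$ is arbitrary, induction on the steps proves the lemma. ∎

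**Lemma 8.6.** *Uniformly over $T,T'\subseteq C_0$ of size at least $h_n/4$,*

$$\hat\kappa(T,T')^q=\frac{\sum_{a\in T,\,b\in T'}w_a^qw_b^q\,\kappa(z_a,z_b)^q}{\sum_{a\in T,\,b\in T'}w_a^qw_b^q}+o(1).$$

*Proof.* By (18), $C_0$ eventually lies in the set

$$C^*=\{j:h_n/(2\log h_n)\le D_j\le4h_n/\log h_n\},$$

which depends only on $f$ and $n$. It has $O(h_n\log h_n)$ elements, each with $w_j$ of order $(\log h_n)^{-1/\alpha}$.

For subsets of $C^*$ of the stated size, the Poisson mean of $e(T,T')$ is at least $C^{-1}h_n^2(\log h_n)^{-2\sigma}$. By (16), a relative error exceeding $1/\log h_n$ has probability at most $\exp(-h_n^{2-o(1)})$. There are only $\exp\{O(h_n\log h_n)\}$ pairs of subsets, so eventually no pair has such an error.

Now use $F(u)\sim u^q/q!$ and (21). Terms with $a=b$ contribute a fraction $O(1/h_n)$ of the sums. ∎

### 8.4. Proof of Theorem 4.1

By compactness, continuity and full support, $\varrho(z,z')\to0$ implies $\sup_y|\kappa(z,y)-\kappa(z',y)|\to0$. Since $|T_i|\sim h/2$, Lemmas 8.5 and 8.6 give $\hat\kappa(T_i,T_j)=\kappa(z_i,z_j)+o(1)$. With (21), this yields

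$$\hat Y(i,j)\sim nf_{(i,j)}\quad\text{uniformly over }d_i,d_j\ge n^\delta,\text{ for each }\delta>0.\tag{22}$$

If $Y_n(s)\ge n^\varepsilon$, then $Y_n(s)\sim nf_s$ by (17). Each vertex $i$ of $s$ then has $nU_i\ge C^{-1}n^\varepsilon$, so $d_i\ge n^{\alpha\varepsilon/2}$. Thus (22) implies (6).

The core eventually contains each fixed vertex. To prove (2), it therefore remains to show that $\hat Y$ has mass $o(n)$ on tuples not contained in the core. Proposition 3.1 gives

$$\sum_{i:\,d_i<h}d_i^{1/\alpha}\le h^{1/\alpha-1}\sum_id_i=O(h^{1/\alpha+1}\log n).\tag{23}$$

By (21), the weights $\hat w_i$ sum to $O(h\log n)$ outside the core and to $O(\sqrt n)$ in total. The cap in (11) bounds the mass in question by $O(\sqrt n\,h\log^2n)=o(n)$. The claims about $\hat q$ and $\hat\alpha$ were proved in Section 8.3. ∎

### 8.5. Proof of Theorem 4.2

Lemma 8.3 gives $\hat\alpha=\alpha+o(1/\log n)$. An interaction contains $j$ and some other vertex with probability $\mu W_j\{1+O(W_j)\}$. Together with (15), Lemma 8.1 and (17), this gives

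$$v\sim\gamma c_0(n\mu)^\alpha,\qquad|N(A)|\sim\gamma c_0\{n\mu g_\nu(W_A)\}^\alpha.$$

The second relation is uniform over sets $A$ of one or two vertices of degree at least $n^\delta$. For such sets, $y_A\sim g_\nu(W_A)$.

The map $(\nu',y)\mapsto g_{\nu'}^{-1}(y)$ is continuous on a compact set. Hence $Q_n(\hat\nu)\le Q_n(\nu)\to0$. If $\nu'$ is a limit point of $\hat\nu$, then $\chi=g_{\nu'}^{-1}\circ g_\nu$ satisfies

$$\chi(W_i+W_j)-\chi(W_i)=\chi(W_j)\quad\text{for all }i\ne j.$$

Since $g_{\nu'}'>0$ on $[0,1)$, the function $\chi$ is real analytic near every point of $[0,1)$. Divide by $W_j$ and let $j\to\infty$ to get $\chi'(W_i)=\chi'(0)$ for all $i$. The points $W_i$ accumulate at $0$, so $\chi'$ is constant. As $\chi$ is continuous with $\chi(0)=0$ and $\chi(1)=1$, it is the identity. Thus $\nu'=\nu$, and $\hat\nu\to\nu$.

The ratio $g_{\nu'}(x)/x$ is a polynomial bounded below by $1$. Therefore $g_{\nu'}^{-1}(y)/y$ extends to a positive, jointly continuous function on the same compact set. It follows that $\hat W_i\sim W_i$ uniformly over $d_i\ge n^\delta$.

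Next, $h^2\sim\gamma c_0^2(n\mu_2)^\alpha$, so $v^2/(\gamma h^2)\sim(n\mu^2/\mu_2)^\alpha$ and $\hat n\sim n$. Hence $\hat Y(s)\sim nf_s$ uniformly over tuples with $f_s>0$ whose vertices have degree at least $n^\delta$. This gives (6) as in Section 8.4.

Finally, $\hat W_i\le y_{\{i\}}$, and $v$ has order $h^2$. By (23), the estimated weights outside the core sum to $O(h^{1-1/\alpha}\log n)=o(1)$. Thus $\sum_i|\hat W_i-W_i|\to0$, which proves (2). ∎

### 8.6. Proof of Theorem 4.3

**Necessity.** Form $A'$ from (5) by resampling $\zeta_{\{1,2\}}$. Generate interactions in continuous time at rates $W_iW_jA_{ij}$ and $W_iW_jA'_{ij}$, using the same Poisson processes on all pairs other than $\{1,2\}$. Both sequences of interactions have the given law.

After a finite time, both projections contain the edge $\{1,2\}$, and from then on they coincide. If an estimator recovers the network, then at time $t$ its value $\hat Y(1,2)/t$ converges almost surely to both $W_1W_2A_{12}$ and $W_1W_2A'_{12}$. So $A_{12}=A'_{12}$ almost surely. By Fubini's theorem, $H$ equals its average over the last argument almost everywhere.

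**Sufficiency.** We are in setting (B). For $\eta>0$, let $B_j=\{y:\Delta(z_j,y)\le1+\eta\}$. By (19), $\pi(B_j)>0$ almost surely. Excluding countably many values of $\eta$, we may also assume that $\pi\{y:\Delta(z_j,y)=1+\eta\}=0$ almost surely under the unconditional law.

Let $j^*$ be the vertex from which the walk from $j$ takes its last step, and put

$$T_j^\eta=\{b\in C_0:R(j^*,b)\le(1+\eta)\hat\beta\}.$$

Fix $i\ne j$. Since $d_j$ has order $n^\alpha$, the walk from $j$ descends. The function $\Delta$ is Lipschitz with respect to $\varrho$, so Lemmas 8.4 and 8.5 give $R(j^*,b)/\hat\beta=\Delta(z_j,z_b)+o(1)$ uniformly on $C_0$.

By (20), $|T_j^\eta|/|C_0|\to\pi(B_j)$. Moreover, the $w_b^q$-weighted average of $\kappa(z_i,z_b)^q$ over $T_j^\eta$ converges to

$$(\kappa_{ij}^\eta)^q:=\frac1{\pi(B_j)}\int_{B_j}\kappa(z_i,y)^q\,\pi(dy).$$

For $a\in T_i$, replacing $z_i$ by $z_a$ changes this average by at most $C\varrho(z_a,z_i)/\pi(B_j)+o(1)$, again by (20). This tends to zero uniformly by Lemma 8.5. Lemma 8.6 now gives $\hat\kappa(T_i,T_j^\eta)\to\kappa_{ij}^\eta$.

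The type $z_i$ is independent of $(\xi,z_j)$, and $d\pi_0/d\pi$ is bounded. Therefore

$$E\big[\,|(\kappa_{ij}^\eta)^q-\kappa(z_i,z_j)^q|\ \big|\ \xi,z_j\big]\le C\sup_{y\in B_j}\varrho(y,z_j)\le C\sqrt\eta.\tag{24}$$

Define an estimator equal to $\frac12\hat w_i\hat w_j\hat\kappa(T_i,T_j^\eta)$ when $i\ne j$ both have degree at least $M^{-1}\max_ld_l$, and zero otherwise. Let $I_M=\{i:U_i^\alpha\ge M^{-1}\max_lU_l^\alpha\}$. By (18), the retained set eventually lies between the finite sets $I_{M/2}$ and $I_{2M}$. So the total error divided by $n$ has limit superior at most

$$\frac12\sum_{i\ne j}U_iU_j\,|\kappa_{ij}^\eta-\kappa(z_i,z_j)|+\sum_{(i,j)\notin I_{M/2}^2}f_{(i,j)}.$$

By (24) and dominated convergence, this tends to zero in probability as $\eta\to0$ and $M\to\infty$.

We can thus choose estimators $\hat Y^{(k)}$ and integers $v_k\uparrow\infty$ such that, with probability at least $1-2^{-k}$, the error of $\hat Y^{(k)}$ is at most $2^{-k}n$ for all $n\ge v_k/2$. Use $\hat Y^{(k)}$ when $v_k\le v<v_{k+1}$. Since $v\le2n$ and $v\to\infty$, the Borel–Cantelli lemma gives (2). ∎

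### 8.7. Proof of Theorem 5.1, part 1

The Poisson–Dirichlet$(\alpha,\theta)$ law is absolutely continuous with respect to Poisson–Dirichlet$(\alpha,0)$ (Pitman and Yor, 1997, Proposition 14). So we may take $\theta=0$ when proving $O_P$ bounds. Then $W_i=J_i/T$, where the $J_i$ are the ranked points of a Poisson process with intensity $\Lambda/\Gamma(1-\alpha)$ and $T=\sum_iJ_i$.

Let $\Psi(x)=\sum_j(1-e^{-xJ_j})$. Campbell's formulas give $E\Psi(x)=x^\alpha$, and show that $\Psi(x)$ and $x\Psi'(x)$ have variance $O(x^\alpha)$. Bounding a supremum by the initial value plus the integral of the absolute derivative, we obtain

$$E\,\Xi_k\le C,\qquad\text{where}\quad\Xi_k=2^{-k\alpha/2}\sup_{2^k\le x\le2^{k+1}}|\Psi(x)-x^\alpha|.$$

Given $W$, the mean of $|N(A)|$ is $\Psi(2nW_A/T)+O(1)$ for $|A|\le2$. The mean of $v$ is $\Psi(2n/T)+O(1)$; here the correction for loops is at most $1+\sum_j2nW_j^2e^{-nW_j}\le3$. By the self-bounding inequality in Lemma 8.2, each of these counts has centered $L^p$ norm $O(1+\sqrt{\text{mean}})$ for every fixed $p$.

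Put $m=(2n/T)^\alpha$. The dyadic indices of $2n/T$ and $2nW_A/T$ differ from $\log_2n$ by $O_P(1)$. Hence, for $A=\{1\},\{2\},\{1,2\}$,

$$v=m+O_P(n^{\alpha/2}),\qquad|N(A)|=mW_A^\alpha+O_P(n^{\alpha/2}).$$

By (18), the two largest degrees eventually belong to vertices $1$ and $2$. For $x,y\in(0,1)$, the function $s\mapsto x^{1/s}+y^{1/s}$ has positive derivative. The implicit function theorem applied to (7) gives $\tilde\alpha-\alpha=O_P(n^{-\alpha/2})$.

**The weights.** Work on the event that $K^{-1}\le T\le K$ and $W_i\le Ki^{-1/\alpha}$ for all $i$. Its probability tends to one as $K\to\infty$. Constants may now depend on $K$.

Put $W_i^\circ=(d_i/m)^{1/\alpha}$ and $k_i=\lfloor\log_2(2nW_i/T)\rfloor$. We have $E(d_i\mid W)\le CmW_i^\alpha$. If $k_i\ge0$, the mean value theorem, the Cauchy–Schwarz inequality and the moment bounds above give

$$E\big(|W_i^\circ-W_i|\ \big|\ W\big)\le CW_i\,2^{-k_i\alpha/2}(1+\Xi_{k_i}).$$

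If $k_i<0$, then $d_i$ is dominated by a binomial variable with bounded mean $O(nW_i)$, so $E(W_i^\circ\mid W)\le CW_i$.

The vertices with $k_i\le k$ have total weight at most $C(2^k/n)^{1-\alpha}$. Summing over $k$ and using $E\,\Xi_k\le C$, we get

$$\sum_i|W_i^\circ-W_i|=O_P\Big(n^{\alpha-1}\sum_{0\le k\le\log_2(2Kn)}2^{k(1-3\alpha/2)}\Big)=O_P(r_n/n).$$

Uniformly over observed vertices, $|\log W_i^\circ|=O(\log n)$ and

$$|\tilde W_i-W_i^\circ|\le O_P(n^{-\alpha/2})\,W_i^\circ(1+|\log W_i^\circ|).$$

The terms $W_i^\circ(1+|\log W_i^\circ|)$ have sum $O_P(1)$. Indeed, those with $W_i^\circ\le2W_i$ are bounded by the summable sequence $CW_i^{(1+\alpha)/2}$, and the others by $C|W_i^\circ-W_i|\log n$. Hence $\sum_i|\tilde W_i-W_i|=O_P(r_n/n)$, and $\sum_s|\tilde Y(s)-nf_s|=O_P(r_n)$.

**Sampling error.** We have $E(|Y_n(s)-nf_s|\mid W)\le\min(\sqrt{nf_s},2nf_s)$. For $x\le1$, at most $Cx^{-\alpha}\log(2/x)$ pairs have $f_s\ge x$. Summing over dyadic values of $nf_s$ bounds the expected total by $O(n^\alpha\log n+\sqrt n\log^2n)=O(r_n)$. ∎

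### 8.8. Proof of Theorem 5.1, part 2

We may give the estimator additional information, including vertex labels. Both bounds below use only unordered counts.

**The largest counts.** Put $\varepsilon_n=n^{-(\alpha\vee0)/2}$. Label the vertices in stick-breaking order, or by their Dirichlet coordinates if $\alpha<0$. Let $W_*=W_1+W_2$ and $p=W_1/W_*$.

Reveal $W_*$, all other weights, and the interactions with the symbols $1$ and $2$ merged. Given this information, $p$ has a density that depends only on $W_*$. Given $p$ as well, each merged symbol is independently equal to $1$ with probability $p$.

Suppose $j\ge3$ has $m_j\ge1$ interactions with the merged vertex. The graph shows whether $j$ is adjacent to $1$ only, to $2$ only, or to both. These outcomes have probabilities

$$p^{m_j},\qquad(1-p)^{m_j},\qquad1-p^{m_j}-(1-p)^{m_j}.$$

On $p\in[\eta/2,1-\eta/2]$, their Fisher information is at most $C\lambda^{m_j}$ for some $\lambda=\lambda(\eta)<1$. The only other unrevealed feature of the graph is the edge $\{1,2\}$. It is absent with probability $\{1-2p(1-p)\}^{m_*}$, where $m_*$ counts the merged loops, and its information is bounded. By independence, the total information on this interval is at most

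$$I_n=C\Big(1+\sum_{j\ge3:\,m_j\ge1}\lambda^{m_j}\Big).$$

We claim that $I_n=O_P(\varepsilon_n^{-2})$. This is immediate for $\alpha<0$. For $\alpha\ge0$, the count $m_j$ is Binomial$(n,2W_*W_j)$ given $W$. On $\{W_*\ge\eta'\}$, the $j$th term therefore has conditional mean at most $E(m_j\lambda^{m_j-1}\mid W)\le CnW_je^{-nW_j/C}$. Since $W_1$ is a size-biased pick with law Beta$(1-\alpha,\theta+\alpha)$,

$$E\sum_jnW_je^{-nW_j/C}=nEe^{-nW_1/C}=O(n^\alpha).$$

Letting $\eta'\to0$ proves the claim.

On $\{I_n\le K\varepsilon_n^{-2}\}$, the conditional laws of the graph at two points $p,p'$ of the interval differ in total variation by at most $\sqrt K|p-p'|/\varepsilon_n$. For any estimator $\hat p$, let $u(p)$ be the conditional probability that $|\hat p-p|\le\delta\varepsilon_n$. The success events at the points $p+3l\delta\varepsilon_n$ are disjoint. So for fixed $L$, large $n$ and $p\in[\eta,1-\eta]$,

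$$\sum_{l=0}^{L-1}u(p+3l\delta\varepsilon_n)\le1+3L^2\delta\sqrt K.$$

Integrate against the density of $p$, using the continuity of translation in $L^1$. This gives

$$\limsup_n\operatorname{pr}\big(|\hat p-p|\le\delta\varepsilon_n,\ \eta\le p\le1-\eta,\ I_n\le K\varepsilon_n^{-2}\big)\le L^{-1}+3L\delta\sqrt K.$$

Let $\delta\to0$, then $L,K\to\infty$, then $\eta\to0$. We obtain $\lim_{\delta\downarrow0}\limsup_n\operatorname{pr}(|\hat p-p|\le\delta\varepsilon_n)=0$.

Given $\hat Y$, take $\hat p=\sum_j\{\hat Y(1,j)+\hat Y(j,1)\}/(2nW_*)$. If $\hat Y$ has total error at most $\delta n\varepsilon_n$, then $|\hat p-p|\le\{\delta\varepsilon_n+O_P(n^{-1/2})\}/W_*$. This proves the lower bound with $n\varepsilon_n$ in place of $r_n$, which completes the case $\alpha\le0$.

**The smallest counts.** Let $\alpha>0$ and condition on $W$. Consider the pairs $\{i,j\}$ with

$$n^{-1/3}\le W_i\le n^{-1/4},\qquad1\le2nW_iW_j\le2.$$

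By (3), each such $i$ has order $(nW_i)^\alpha$ partners $j$, so there are order $n^\alpha\log n$ pairs. Group them into disjoint couples. Call a couple *good* if its two multiplicities are $1$ and $2$, in either order.

In the Poisson version, couples are independently good with probability bounded below. Chernoff's bound, followed by conditioning on $n$ interactions, gives at least $c'n^\alpha\log n$ good couples with probability tending to one, where $c'=c'(W)>0$.

Reveal which couples are good and all unordered multiplicities outside them. This determines $G_n$. The orders within the good couples are conditionally independent, and each order has probability at least $1/3$. Thus each good couple independently contributes an error of at least $1/2$ with probability at least $1/3$.

The total error is therefore at least $c'n^\alpha\log n/10$ with probability tending to one. Since $c'>0$ almost surely and $r_n\le2\max(n\varepsilon_n,n^\alpha\log n)$, the two bounds prove part 2. ∎
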